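# Prediction with Expert Advice under Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of prediction with expert advice when the losses are censored. The rate is tight up to numerical constants at every horizon. With $K$ actions and $N$ experts, it holds for every feedback graph when $N\ge K$, and for every known independent censoring law when $N\ge K^3$. For graphs, the rate is given by a graded packing number, which interpolates between fractional domination, independence, and the size of the largest acyclic subgraph. We compute it for right censored feedback, for undirected and directed graphs, and for weakly observable graphs.

**Keywords:** expert advice, censored feedback, feedback graphs, inverse probability weighting, minimax regret.

## 1. Introduction

In many sequential decision problems, the chosen action determines which outcomes are recorded. Following a subject for a given time reveals the outcome of every shorter follow-up, but not of longer ones. A similar one-sided pattern arises for reserve prices in auctions (Cesa-Bianchi et al., 2017). Usually the learner also has side information, and competes with a class of policies, or experts. Our goal is to find the cost of a given censoring mechanism in this setting.

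Two cases are well understood. With $N$ experts, $T$ rounds and no censoring, the minimax regret has order $\sqrt{T\log N}$. If only the loss of the chosen action is seen, the order is $\sqrt{KT\log(eN/K)}$. The latter rate took more than twenty years to establish (Auer et al., 2002; Kale, 2014; Seldin and Lugosi, 2016; Cesa-Bianchi et al., 2024; Ito, 2024; Chase et al., 2025). For general feedback, the available bounds lose logarithmic factors or are tight only for the worst mechanism in a class.

In this paper we give matching bounds for each individual mechanism, with constants that do not depend on the mechanism, $K$, $N$ or $T$. No expert is assumed to be correct. The learner minimizes a regularized, inverse-probability-weighted loss, and chooses its exploration by a convex program. The dual solution of that program defines a hard environment, in which each action costs in proportion to the information it reveals. For graphs, a sparsification argument recovers the exact logarithmic factor even when $N$ is close to $K$.

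Feedback graphs were introduced by Mannor and Shamir (2011), and have mostly been studied without advice. Alon et al. (2015) classified them up to logarithms. Zimmert and Lattimore (2019), Eldowa et al. (2023) and Chen et al. (2024) sharpened the bounds in terms of the independence number. Kocák and Carpentier (2023) treated each graph with self-loops at every horizon, up to logarithms. Random graphs were considered by Kocák et al. (2016) and Esposito et al. (2022), and realizable contextual problems by Zhang et al. (2023). The general upper and lower bounds of Foster et al. (2022) are separated by a gap involving the logarithm of the number of decisions.

Our formula answers, in the advice model, two questions from this literature. Alon et al. (2013, 2017) bounded the regret by the size of the largest acyclic subgraph. They raised the possibility of a matching lower bound, but observed that it fails without advice. We show that it holds for *every* graph with self-loops once $N$ and $T$ are large. (Wen et al., 2024, found the same parameter in a different model, where feedback is shared across contexts.) Chen et al. (2021) asked which domination parameter governs weakly observable graphs. With advice, it is the largest fractional domination number of an independent set of weakly observable actions.

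One limitation is that the lower bounds, in full generality, use an environment that reacts to past observations. They hold for oblivious environments when $N\ge K\log^{12}(NT)$.

Section 2 sets up the problem, and Section 3 describes the learning method. The results are in Section 4, followed by concluding remarks in Section 5. The longer proofs are collected in the Appendix.

## 2. Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to numerical constants, which we do not optimize. Logarithms are natural, and $[n]=\{1,\dots,n\}$. The total mass of a nonnegative vector or measure $u$ is $|u|$.

### 2.1. Data Setup

There is a set $V$ of $K\ge2$ actions, and there are $N\ge2$ experts. In round $t\in[T]$, the environment chooses advice $a_t:[N]\to V$ and losses $\ell_t\in[0,1]^V$. The learner sees $a_t$ and chooses $I_t\in V$. It then sees a set $O_t\subset V$ and the losses $\ell_t(i)$, $i\in O_t$. We assume the following.

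- **(A1)** Given $I_t$, the set $O_t$ is independent of the past and of $(a_t,\ell_t)$. Its conditional law does not depend on $t$.
- **(A2)** The probabilities $g(j,i)=P(i\in O_t\mid I_t=j)$ are known.

For $u\in[0,\infty)^V$, put $g(u,i)=\sum_j u_jg(j,i)$.

**Example 1. Feedback graphs:** Here $g$ takes values in $\{0,1\}$, and we write $j\to i$ when $g(j,i)=1$. Bandit feedback is the graph that has only self-loops.

**Example 2. Right censoring:** Here $V=[K]$, and $j\to i$ if and only if $i\le j$.

**Example 3. Random side observations:** Here $g(i,i)=1$, and $g(j,i)=\theta$ for $j\ne i$.

### 2.2. Regret

The minimax regret is
$$
R=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \max_{f\in[N]}\ E\sum_{t=1}^T\big[\ell_t(I_t)-\ell_t(a_t(f))\big].
$$
The environment may use the history of earlier rounds. Restricting it to sequences chosen in advance defines $R^{\rm obl}\le R$. Experts who recommend distributions over actions give the same values, since the learner can first sample an action from each recommendation.

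We have $1/2\le R^{\rm obl}\le R\le T$. For the first inequality, let two experts disagree in round one, and give loss $0$ to one of their actions at random and loss $1$ to all other actions.

## 3. A Censored Learning Method

We weight each observed loss by the inverse of its probability of being observed (Robins et al., 1994). We then minimize a regularized sum of the weighted losses, as Goldberg and Kosorok (2012) do for right censored samples. Choosing exploration by a convex program follows Lattimore and Szepesvári (2020a).

Let $h:(0,1]\to(0,\infty)$ be continuous, nonincreasing and integrable. Define
$$
\psi(x)=-\int_0^1h(s)\min\{1,x/s\}\,ds,\qquad \Psi(\pi)=\sum_f\psi(\pi_f),
$$
so that $\psi''(x)=h(x)/x$. Round $t$ has three steps.

1. Let $\pi_t$ minimize $\Psi(\pi)+\sum_{s<t}\langle\pi,Z_s\rangle$ over probability vectors on $[N]$. Let $q_i$ be the $\pi_t$-mass of the experts who recommend $i$. An action $i^\circ$ with $q_{i^\circ}>1/2$ is called the *majority action*.

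2. If there is no majority action, put $J_f=\{a_t(f)\}$. Otherwise put $J_f=\{a_t(f),i^\circ\}$ when $a_t(f)\ne i^\circ$, and $J_f=\emptyset$ when $a_t(f)=i^\circ$. Choose $u\ge0$ to minimize
$$
Q(u)=|u|+\sum_f\sum_{i\in J_f}\frac{\pi_{t,f}}{1+h(\pi_{t,f})\,g(q+u,i)}. \tag{1}
$$
Draw $I_t$ from $p=(q+u)/(1+|u|)$.

3. Put $\xi_i=\mathbf 1\{i\in O_t\}/g(p,i)$, with $0/0=0$. If there is no majority action, let $Z_t(f)=\xi_i\ell_t(i)$, where $i=a_t(f)$. Otherwise let
$$
Z_t(f)=\begin{cases}\xi_i\ell_t(i)+\xi_{i^\circ}(1-\ell_t(i^\circ)),& i=a_t(f)\ne i^\circ,\\ 1,&a_t(f)=i^\circ.\end{cases}
$$

The treatment of the majority action is a variant of the shifted estimator of Zimmert and Lattimore (2019). We write $Q^*$ for the supremum of $\min_uQ(u)$ over all positive probability vectors and all advice.

## 4. Theoretical Results

Section 4.1 defines the complexity measures. Section 4.2 gives general upper and lower bounds, which are matched in Section 4.3. Explicit rates follow in Section 4.4.

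### 4.1. Complexity Measures

For $v,\nu\in[0,\infty)^V$ and $\gamma>0$, let
$$
F(v,\nu,\gamma)=\min_{u\ge0}\Big\{|u|+\sum_i\frac{v_i}{1+\gamma g(\nu+u,i)}\Big\}. \tag{2}
$$
For a measure $\mu$ on ordered pairs of distinct actions, with marginals $\mu_1,\mu_2$, put $F(\mu,\gamma)=F(\mu_1,\mu_1+\mu_2,\gamma)$. Define
$$
D_n(\gamma)=\max\{F(\mu,\gamma):\ \mu\text{ is the empirical law of a list of at most }n\text{ pairs}\}.
$$
We have $1/(1+3\gamma)\le D_n(\gamma)\le1$, because $g(\nu+u,i)\le3$ when $|u|\le1$.

For graphs we use a more explicit quantity. Assume that the graph is *observable*, meaning that every action has an incoming edge. Let $S$ be the set of actions with a self-loop. Let $W$ be the set of *weakly observable* actions: those that have no self-loop and are not observed by some other action. Fix $\varepsilon\in(0,1]$, and put $\omega_S=1$ and $\omega_W=1/\varepsilon$.

**Definition 4.** For a nonempty $U\in\{S,W\}$ and $r\ge1$, the *graded packing number* $A_U(r,\varepsilon)$ is the maximum of $|x|$ over $x\in[0,\infty)^U$ and $y\in[1,1/\varepsilon]^V$ such that
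$$
\sum_{i\in U:\,j\to i}x_iy_i\le y_j\quad(j\in V),\qquad y_i\le r\ \text{ whenever }x_i>0. \tag{3}
$$
Let $m_U$ be the largest integer $m\in[N]$ with $A_U(N/m,\varepsilon)\ge\omega_Um$. Define
$$
H(\varepsilon)=\log(eN)+m_S\log\frac{eN}{m_S}+\frac{m_W}{\varepsilon}\log\frac{eN}{m_W},
$$
omitting the term of an empty set.

The value $m=1$ is always admissible: take $x_i=\omega_U$ and $y_i=1$ at one action of $U$, and $y_j=1/\varepsilon$ elsewhere. Also, (3) implies $x_i\le\omega_U$, so $m_U\le K$.

### 4.2. Finite Sample Bounds

**Lemma 5.** The regret of the method of Section 3 is at most
$$
\int_0^1h(s)\min\{N,1/s\}\,ds+T\Big(9Q^*+\frac{2}{1+h(1)}\Big).
$$

*Proof.* Let $B$ be the Bregman divergence of $\Psi$. The standard bound for following the regularized leader (Lattimore and Szepesvári, 2020b, Chapter 28) states that, for every probability vector $\pi$,
$$
\sum_t\langle\pi_t-\pi,Z_t\rangle\le\Psi(\pi)-\Psi(\pi_1)+\sum_t\big[\langle\pi_t-\pi_{t+1},Z_t\rangle-B(\pi_{t+1},\pi_t)\big].
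$$
The first difference is at most $-N\psi(1/N)$, which is the stated integral.

Put $h_f=h(\pi_{t,f})$ and $\phi_f(z)=\min\{z,z^2/h_f\}$. Since $Z_t\ge0$, only coordinates that decrease can contribute positively to the bracket. Such a coordinate decreases by at most $\pi_{t,f}$, along an interval where $\psi''\ge h_f/\pi_{t,f}$. Hence the bracket is at most $\sum_f\pi_{t,f}\phi_f(Z_t(f))$.

Condition on the past and on $(a_t,\ell_t)$. We have $\phi_f(z+z')\le2\phi_f(z)+2\phi_f(z')$, $\phi_f(1)\le2/(1+h(1))$, and
$$
E\phi_f(\xi_i)\le\frac{2}{1+h_fg(p,i)}\le\frac{2}{1+h_fg(q+u,i)}+2|u|. \tag{4}
$$
The mean of $Z_t(f)$ is $\ell_t(a_t(f))$ plus a shift common to all experts, except for a downward bias of at most $1$ for each $i\in J_f$ with $g(p,i)=0$. For such $i$ we have $\xi_i=0$, so the right side of (4) covers the bias instead. Finally, $\langle p,\ell_t\rangle\le\langle q,\ell_t\rangle+|u|$ and $|J_f|\le2$. Adding these bounds proves the lemma. ∎

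The lower bound is built from the following object.

**Definition 6.** An *$(n,\gamma,\rho)$-design* is a list of triples $(i_b,i'_b,\delta_b)\in V^2\times[0,1]$, $b\in[n]$, with $i_b\neq i'_b$ whenever $\delta_b>0$ and with $\rho=n^{-1}\sum_b\delta_b>0$. Its *prices* are
$$
c(j)=\frac\gamma n\sum_bg(j,i_b)\delta_b^2,
$$
and they must satisfy
$$
\max_jc(j)\le1,\qquad \frac1n\sum_b\big[c(i_b)+c(i'_b)\big]\le\rho .
$$

**Lemma 7.** Suppose that an $(n,\gamma,\rho)$-design exists, and that $n=1$ or $N/n\ge2^{60}$. Then
$$
R\gtrsim\min\{T\rho,\ \gamma\log(eN/n)\}.
$$
If also $N/n\ge\log^2(NT)$, the same bound holds for $R^{\rm obl}$.

The proof is in Appendix A.2. In particular, $R\asymp T$ if some action is never observed, since one triple then has zero prices for every $\gamma$.

### 4.3. Minimax Regret

We can now state the main results.

**Theorem 8.** Assume (A1)–(A2) and $N\ge K^3$. For every $T\ge1$,
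$$
R\asymp\inf_{\gamma>0}\big\{\gamma\log N+T\,D_N(\gamma)\big\}.
$$

**Theorem 9.** Consider any observable feedback graph, and let $N\ge K$. For every $T\ge1$ and $\varepsilon\in(0,1]$,
$$
\min\{T\varepsilon,\ H(\varepsilon)/\varepsilon\}\lesssim R\lesssim T\varepsilon+H(\varepsilon)/\varepsilon. \tag{5}
$$
Consequently,
$$
R\asymp\min\Big\{T,\ \inf_{0<\varepsilon\le1}\big[T\varepsilon+H(\varepsilon)/\varepsilon\big]\Big\}.
$$
The upper bound also holds for $N<K$.

In both theorems, the method of Section 3 attains the rate, and $R^{\rm obl}\asymp R$ if in addition $N\ge K\log^{12}(NT)$. The proofs are in Appendices A.3 and A.4.

### 4.4. Learning Rates

Let $\alpha$ be the independence number of the graph. Let $\operatorname{mas}$ be the largest number of vertices in an induced acyclic subgraph. Self-loops are ignored in both definitions.

**Lemma 10.** If every action has a self-loop, then
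$$
\tfrac12\min\big\{\operatorname{mas},\ 1+\lfloor\log_2\min(r,1/\varepsilon)\rfloor\big\}\le A_S(r,\varepsilon)\le\operatorname{mas}.
$$

*Proof.* Let $k$ be the minimum on the left. Order $k$ vertices of an acyclic subgraph so that edges go from later to earlier vertices. Give the $l$th vertex $x=1/2$ and $y=2^{l-1}$, and put $y=1/\varepsilon$ elsewhere. This satisfies (3).

Conversely, let $w_i=x_iy_i$. On the support of $x$, (3) gives $x_i\le w_i/\sum_{i':\,i\to i'}w_{i'}$. Alon et al. (2013) bound such sums by $\operatorname{mas}$, and the following argument proves this. Attach independent exponential clocks with rates $w_i$. Select $i$ if its clock rings first among its out-neighbors, including itself. The selected set is acyclic, and its expected size is the sum in question. ∎

**Corollary 11.** Let $N\ge K$, and suppose that every action has a self-loop.

(a) Put $k=\operatorname{mas}$. If $N\ge4^k$ and $T\ge4^kk\log(eN)$, then $R\asymp\sqrt{kT\log N}$.

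(b) If the graph is undirected and $T\ge\alpha^3\log(eN/\alpha)$, then $R\asymp\sqrt{\alpha T\log(eN/\alpha)}$.

*Proof.* For (a), take $\varepsilon^2=k\log(eN)/T\le4^{-k}$. Lemma 10 gives $k/3\le m_S\le k\le\sqrt N$. Hence $H(\varepsilon)\asymp k\log N$, and (5) applies.

For (b), take $\varepsilon^2=\alpha\log(eN/\alpha)/T\le\alpha^{-2}$. Here $\operatorname{mas}=\alpha$. The choice $x=y=1$ on a maximum independent set, with $y=1/\varepsilon$ elsewhere, is feasible. Thus $m_S=\alpha$, and (5) applies again. ∎

**Corollary 12.** For right censoring (Example 2), for all $K,N\ge2$ and $T\ge1$,
$$
R\asymp\min\Big\{T,\ \sqrt{T\log N\cdot\min\{K,\ \log N,\ \log(2+T/\log N)\}}\Big\}.
$$

Thus, for large $N$ and $T$, right censored feedback is as hard as bandit feedback, although its independence number is one.

*Proof.* Consider the support points of $x$ whose grades $y_i$ lie in $[s,2s]$. Constraint (3) at the largest of these actions shows that their total $x$-mass is at most $2$. With Lemma 10, this gives $A_S(r,\varepsilon)\asymp\min\{K,\log(2r),\log(2/\varepsilon)\}$. Therefore
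$$
m_S\asymp\min\{K,\log N,\log(2/\varepsilon)\},\qquad H(\varepsilon)\asymp m_S\log N .
$$
Let $\tau=T/\log(eN)$. If $\tau\le1$, use $\varepsilon=1$ in (5). Otherwise use $\varepsilon^2=\min\{K,\log N,\log(e\tau)\}/\tau$, for which $\log(2/\varepsilon)\asymp\log(e\tau)$.

When $K>N$, the lower bound follows from the case $K=N$ by giving the first $K-N+1$ actions a common loss. ∎

Let $d$ be the largest mass $|w|$ of a vector $w\ge0$ that is supported on an independent subset of $W$ and satisfies $\sum_{i:\,j\to i}w_i\le1$ for all $j$. By linear programming duality, $d$ is the largest fractional domination number of such a subset.

**Corollary 13.** For an observable graph with $W\ne\emptyset$, $N\ge K$ and $T\ge N^7$,
$$
R\asymp\big(d\log(eN/d)\big)^{1/3}\,T^{2/3}.
$$

*Proof.* We have $1\le d\le K$. Take $\varepsilon^3=d\log(eN/d)/T$, so that $\varepsilon\le N^{-2}$. For an optimal $w$, take $x=w/\varepsilon$, with $y=1$ on its support and $y=1/\varepsilon$ elsewhere. This shows that $\varepsilon A_W(1,\varepsilon)\ge d$.

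Conversely, let $(x,y)$ satisfy (3) with $r\le N$, and put $w_i=\varepsilon x_iy_i$. Every out-neighborhood has $w$-mass at most $1$, and that of a support point has mass at most $\varepsilon N$. Hence $\{i:w_i>\varepsilon N\}$ is independent, and
$$
\varepsilon|x|\le|w|\le d+\varepsilon NK\le2d .
$$
So $d/2\le m_W\le2d$. The other two terms of $H$ total at most $2N$. Thus $H(\varepsilon)\asymp\varepsilon^{-1}d\log(eN/d)$, and (5) applies. ∎

**Example 14. Random side observations:** In Example 3, put $s=\theta+1/K$. Taking $u=0$ in (2), using $g(\nu,i)\ge(\theta+\mu_1(i))/2$, and applying concavity gives $D_N(\gamma)\le1/(1+\gamma s/2)$. A cyclic list of $K$ pairs and Jensen's inequality give $D_N(\gamma)\ge1/(1+3\gamma s)$. For $N\ge K^3$, Theorem 8 yields
$$
R\asymp\min\Big\{T,\ \sqrt{T\log N/(\theta+1/K)}\Big\}.
$$

## 5. Concluding Remarks

We characterized the minimax regret with expert advice, up to numerical constants, for each feedback graph and each independent censoring law in the stated ranges of $N$.

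Several questions remain. First, we do not know the general rate for graphs with $N<K$, or for random censoring with $N<K^3$. Second, oblivious environments may be weaker than adaptive ones when $N<K\log^{12}(NT)$. Third, we assumed that the censoring law is known, and the cost of estimating it is open. Finally, our lower bound moves experts between actions, so it does not determine the rate of each graph in the problem without advice.

## Appendix A. Proofs

### A.1. Auxiliary Results

**Lemma 15.** Let $u$ minimize (2). Put
$$
\delta_i=\frac1{1+\gamma g(\nu+u,i)},\qquad \rho=\sum_iv_i\delta_i,\qquad c(j)=\gamma\sum_ig(j,i)v_i\delta_i^2 .
$$
Then $\max_jc(j)\le1$, $\sum_j\nu_jc(j)\le\rho$, and $F(v,\nu,\gamma)\le2\rho$. In particular, there is an $(n',\gamma,\rho)$-design with $n'\le n$ and $\rho\ge D_n(\gamma)/2$.

*Proof.* The derivative of the objective in $u_j$ is $1-c(j)$. So $c(j)\le1$, with equality when $u_j>0$. Therefore
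$$
|u|+\sum_j\nu_jc(j)=\sum_j(u_j+\nu_j)c(j)=\sum_iv_i\delta_i^2\,\gamma g(\nu+u,i)\le\rho .
$$
Also $F=|u|+\rho$. For the last claim, attach $\delta_{i_b}$ to each pair $(i_b,i'_b)$ of a list attaining $D_n(\gamma)$. ∎

**Lemma 16.** The function $F(\cdot,\gamma)$ is subadditive. If $\mu$ has at most $k$ atoms, all with masses in $[s,rs]$, then for every $\theta\ge|\mu|$,
$$
F(\mu,\gamma)\le2\theta\,D_{\lfloor kr\rfloor}(\theta\gamma).
$$

*Proof.* Subadditivity follows by adding the minimizers. Rescaling $u$ gives
$$
F(t\mu,\gamma)=tF(\mu,t\gamma)=\min_{u\ge0}\Big\{t|u|+\sum_i\frac{\mu_1(i)}{1/t+\gamma g(\mu_1+\mu_2+u,i)}\Big\},
$$
which is nondecreasing in $t$. Round each atom of $\mu$ down to a multiple of $s$, obtaining $\mu'$. Since $\mu/2\le\mu'\le\mu$, we have $F(\mu,\gamma)\le2F(\mu',\gamma)$. Moreover, $\mu'$ is $t$ times the empirical law of at most $kr$ pairs, for some $t\le\theta$. ∎

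**Lemma 17.** $A_U(r^3,\varepsilon)\le3A_U(r,\varepsilon)$.

*Proof.* Partition the support of a feasible $x$ into three sets on which $r^l\le y_i\le r^{l+1}$, $l=0,1,2$. Restrict $x$ to one set, divide its grades by $r^l$, and put $y=1/\varepsilon$ elsewhere. The result satisfies (3). ∎

### A.2. Proof of Lemma 7

We use $T_0\le T$ rounds and set all later losses to zero. If the chosen $T_0$ is zero, the claim follows from $R^{\rm obl}\ge1/2$ and $\rho\le1$.

Suppose first that $N/n\ge2^{60}$. Put
$$
\lambda=(N/n)^{1/4}\ge2^{15},\qquad T_0=\min\Big\{T,\Big\lfloor\frac{\gamma\log\lambda}{4\rho}\Big\rfloor\Big\}.
$$
It suffices to force regret $T_0\rho/64$.

**The environments.** As in Cesa-Bianchi et al. (2024) and Chase et al. (2025), blocks of experts are split between pairs of actions. In each round, every expert receives a label $(b,\sigma)\in[n]\times\{-1,1\}$, which is shown to the learner. The expert recommends $i_b$ if $\sigma=1$, and $i'_b$ otherwise.

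Under $P_0$, the losses are independent Bernoulli variables with means $1/2+c(j)/32$. Under $P_f$, we subtract $\sigma\delta_b/4$ from the mean of $i_b$, where $(b,\sigma)$ is the current label of $f$. The conditional law of the labels given the observed history will be the same under all these measures. Let $\Lambda_t(f)$ be the likelihood ratio of $P_f$ to $P_0$ for the observations through round $t$.

We keep a set of *live* experts, initially all of them. In round $t$, a live expert has weight $w_t(f)=\Lambda_{t-1}(f)/N$, and the others have weight zero. Let $M_t=|w_t|$. Call the round *balanced* if each label has total weight between $\frac78M_t/(2n)$ and $\frac98M_t/(2n)$. After the round, apply these rules in order:

1. If the round was not balanced, remove all experts from the live set.
2. Remove each expert with $\Lambda_t(f)>\lambda$.
3. If $\Lambda_t(f)/N$ sums to less than $1/8$ over the remaining experts, remove them all.

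Thus $w_t(f)\le\lambda/N$, and either $M_t\ge1/8$ or $M_t=0$.

The adaptive environment places the experts one at a time into the lightest of $2n$ bins. It then matches bins to labels uniformly at random. If $M_t>0$, the bin weights differ by at most $\lambda/N=1/(n\lambda^3)\le M_t/(16n)$. So every round is balanced.

The oblivious environment draws all labels independently and uniformly. By the multiplicative Chernoff bound, the conditional probability of an unbalanced round is at most
$$
4n\exp(-\lambda^3/3072)\le\frac1{16T},
$$
where we used $\lambda^2\ge\log(NT)$ and $\lambda\ge2^{15}$. In both constructions, the label of each expert is uniform given the past.

**The regret.** Let $\bar P$ be the joint law when $f$ is uniform and the environment is $P_f$. For any function $X(f)$ of the history up to and including $I_t$,
$$
\bar E\big[X(f)\mathbf 1\{f\text{ is live in round }t\}\big]=E_0\sum_fw_t(f)X(f). \tag{6}
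$$
Given $f$, its label $(b,\sigma)$, and $I_t$, the mean regret in round $t$ is
$$
\frac{c(I_t)-c(a_t(f))}{32}+\frac{\delta_b}4\Big[\mathbf 1\{\sigma=1,I_t\ne i_b\}+\mathbf 1\{\sigma=-1,I_t=i_b\}\Big].
$$
We have $\bar Ec(a_t(f))\le\rho/2$. The second term is nonnegative. In a balanced round, its $w_t$-weighted sum over experts is at least $\frac7{64}M_t\rho$, whatever $I_t$ is. Put $C=\bar E\sum_{t\le T_0}c(I_t)$. By (6), the mean total regret is at least
$$
\frac C{32}-\frac{T_0\rho}{64}+\frac{7T_0\rho}{64}\,\bar P(f\text{ is never removed}). \tag{7}
$$
If $C\ge T_0\rho$, we are done. So assume that $C<T_0\rho\le\frac14\gamma\log\lambda$.

**The probability of removal.** Rule 1 removes $f$ with probability at most $1/16$. Rule 3 acts at most once, on total weight below $1/8$. By change of measure, it removes $f$ with probability at most $1/8$.

For Rule 2, stop the history when $f$ is removed, or immediately after unbalanced labels are drawn. Let $\mathcal K_f$ be the relative entropy of $P_f$ to $P_0$ for this stopped history. Bounding Bernoulli relative entropy by the chi-square divergence, a round contributes at most $g(I_t,i_b)\delta_b^2/3$. The chain rule, balance and (6) give
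$$
\frac1N\sum_f\mathcal K_f\le E_0\sum_{t\le T_0}\frac{9M_t}{8n}\sum_b\frac{g(I_t,i_b)\delta_b^2}3=\frac3{8\gamma}E_0\sum_{t\le T_0}M_tc(I_t)\le\frac{3C}{8\gamma}.
$$
Let $B_f$ be the event that Rule 2 removes $f$. The stopped likelihood ratio has $P_0$-mean one, so $P_0(B_f)\le1/\lambda$. By data processing, $P_f(B_f)\log\lambda\le\mathcal K_f+\log2$. Hence Rule 2 removes $f$ with $\bar P$-probability at most $3/32+1/15$.

The three probabilities total less than $1/2$. So (7) is at least $T_0\rho/64$, and some $P_f$ forces this regret against expert $f$.

**The case $n=1$, $N<2^{60}$.** Write the triple as $(i,i',\rho)$, and take $T_0=\min\{T,\lfloor\gamma/(8\rho)\rfloor\}$. Two experts always recommend $i$ and $i'$. Under $P_\pm$, shift the $P_0$-mean of $i$ by $\mp\rho/4$. Put $C=E_+\sum_tc(I_t)$. The relative entropy of $P_+$ to $P_-$ is at most $2C/\gamma$. The regret against $i$ under $P_+$ and the regret against $i'$ under $P_-$ sum to at least
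$$
\frac{C-T_0\rho}{32}+\frac{T_0\rho}4\big(1-\|P_+-P_-\|_{\rm TV}\big).
$$
Either $C\ge2T_0\rho$, or Pinsker's inequality bounds the total variation by $1/2$. In both cases the sum is at least $T_0\rho/32$. These environments are oblivious. ∎

### A.3. Proof of Theorem 8

Put $n=\lfloor N^{5/6}\rfloor$. There are at most $K^2\le N^{2/3}$ pairs of actions. The atoms of the empirical law of at most $N$ pairs fall into six bands of mass ratio $N^{1/6}$. By Lemma 16,
$$
D_n(\gamma)\le D_N(\gamma)\le12D_n(\gamma). \tag{8}
$$

**Lower bound.** If $N\ge2^{360}$, then Lemmas 15 and 7, together with (8), give
$$
R\gtrsim\min\{TD_N(\gamma),\ \gamma\log N\}. \tag{9}
$$
For smaller $N$, Lemma 16 gives $D_N\le2ND_1\lesssim D_1$, and a design with one triple gives (9). If $N\ge\log^{12}(NT)$, then $N/n\ge\log^2(NT)$, so (9) also holds for $R^{\rm obl}$.

The function $D_N$ is nonincreasing and $\gamma D_N(\gamma)$ is nondecreasing, so $D_N$ is continuous. Hence some $\gamma$ makes the two terms in (9) equal. This proves the lower bound.

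**Upper bound.** Take $h(x)=\gamma(1+(Nx)^{-1/2})$. The integral in Lemma 5 is at most $\gamma(5+\log N)$, and $1/(1+h(1))\le3D_1(\gamma)$. It remains to show that $Q^*\lesssim D_n(\gamma)$.

We claim that
$$
Q(u)\le|u|+12\sum_{i\ne i'}\frac{q_iq_{i'}}{1+h(\min\{q_i,q_{i'}\})\,g(q+u,i)}, \tag{10}
$$
where the sum is over actions of positive mass. An expert who recommends $i$ has $h(\pi_f)\ge h(q_i)$. If $q_i\le1/2$, the actions $i'\ne i$ with $q_{i'}\ge1/(4N)$ have total mass at least $1/4$. For these, $h(\min\{q_i,q_{i'}\})\le3h(q_i)$. This accounts for the terms of (1) that involve $i$. For the majority action, use $q_{i'}\le2q_{i^\circ}q_{i'}$. This proves (10).

Let $\mu(i,i')=q_iq_{i'}$ for $i\ne i'$. Its marginals sum to at most $2q$. We split $\mu$ into pieces.

- Atoms with $\min\{q_i,q_{i'}\}>N^{-5}$ have masses in $(N^{-10},1]$. They form at most $60$ bands of ratio $N^{1/6}$. Here $h\ge\gamma$, and each band has $F(\cdot,\gamma)\le2D_n(\gamma)$.
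- Each other atom is a separate piece, and there are at most $N^2$ of them. Here $h\ge N^2\gamma$. Lemma 16 with $\theta=N^{-2}$ gives $F(\cdot,N^2\gamma)\le2N^{-2}D_1(\gamma)$.

Let $u$ be the sum of the minimizers for the pieces. By (10), $Q(u)$ is at most $24$ times the sum of their $F$-values. This is $O(D_n(\gamma))$. ∎

### A.4. Proof of Theorem 9

Fix $\varepsilon\in(0,1]$.

**Upper bound.** For each nonempty $U\in\{S,W\}$, put $m=\min\{m_U+1,N\}$ and $\gamma=\omega_Um/\varepsilon$, and let
$$
h_U(x)=\gamma\big[\min\{1,(mx)^{-1/2}\}+(Nx)^{-1/2}\big].
$$
Reducing the regularization of heavy experts serves the same purpose as the tuned Tsallis entropy of Kale (2014) and Eldowa et al. (2023). Direct integration gives
$$
\int_0^1h_U(s)\min\{N,1/s\}\,ds\le\gamma\big(7+\log(N/m)\big).
$$
Take $h=1/\varepsilon+h_S+h_W$, omitting empty sets. The integral in Lemma 5 is then $O(H(\varepsilon)/\varepsilon)$, and $h(1)\ge1/\varepsilon$. It remains to show that $Q^*\lesssim\varepsilon$. We treat the terms of (1) in three groups, and add the exploration vectors chosen for them.

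*The majority action, and actions outside $S\cup W$.* An action $i\notin S\cup W$ has $g(q,i)=1-q_i$. Its terms in (1) have total weight $\min\{q_i,1-q_i\}$. Since $h\ge1/\varepsilon$, all such actions together contribute $O(\varepsilon)$. A majority action in $S$ has $g(q,i)\ge1/2$, and contributes at most $2\varepsilon$. For a majority action in $W$, put exploration mass $\varepsilon$ on one of its observers. Since $h_W\ge\varepsilon^{-2}$, the total cost is at most $2\varepsilon$.

Every remaining term has $i=a_t(f)\in U$ for some $U\in\{S,W\}$. Fix $U$, with its $m$ and $\gamma$, and put $\tau=m^2/N^3$.

*Experts with $\pi_f\ge1/m$ or $\pi_f\le\tau$.* In the first case $1/h(\pi_f)\le m\pi_f/\gamma$. In the second, $1/h(\pi_f)\le m/(N\gamma)$.

If $U=S$, then $g(q,i)\ge\pi_f$, so each term is at most $1/h(\pi_f)$. These terms sum to at most $2m/\gamma=2\varepsilon$.

If $U=W$, put exploration mass $\sqrt{\pi_f/h(\pi_f)}$ on an observer of $i$. The term of $f$ is then at most this same number. Since $m/\gamma=\varepsilon^2$, the number is at most $\varepsilon\pi_f$ in the first case and at most $\varepsilon/N$ in the second. The total cost is at most $4\varepsilon$.

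*Experts with $\tau<\pi_f<1/m$.* These exist only if $m<N$. Then $m=m_U+1$, so $A_U(r,\varepsilon)<\omega_Um$ for $r=N/m$. Let $v_i$ be their total mass at $i\in U$. Since $h(\pi_f)\ge\gamma$ and $v\le q$, they can be handled at cost $F(v,v,\gamma)$. Take $\delta_i$, $\rho$ and $c$ from Lemma 15. It suffices to show that $\rho\le24\varepsilon$, and we may assume that $\rho\ge4\varepsilon$.

On the support of $v$ we have $\delta_i\le\varepsilon r^3$. For $U=S$, this follows from $\delta_i\le1/(\gamma v_i)\le1/(\gamma\tau)$. For $U=W$, an observer $j$ of $i$ gives $\gamma\tau\delta_i^2\le c(j)\le1$, so $\delta_i\le\varepsilon r^{3/2}$.

Let $U'$ consist of the support points with $\delta_i\ge\rho/4$ and $c(i)\le4\delta_i$. Since $|v|\le1$ and $\sum_iv_ic(i)\le\rho$, we have $\sum_{i\in U'}v_i\delta_i\ge\rho/2$. On $U'$ put
$$
x_i=\gamma v_i\delta_i/4,\qquad y_i=\delta_i/\varepsilon .
$$
Elsewhere put $x_i=0$ and $y_i=1/\varepsilon$. For every $j$,
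$$
\sum_{i:\,j\to i}x_iy_i\le\frac{c(j)}{4\varepsilon}\le y_j .
$$
By Lemma 17,
$$
\gamma\rho/8\le|x|\le A_U(r^3,\varepsilon)\le3\omega_Um=3\gamma\varepsilon .
$$
This proves the upper bound, without using $N\ge K$.

**Lower bound.** We treat the three terms of $H$ separately. Any triple $(i,i',\varepsilon)$ with $i\ne i'$ is a $(1,1/(2\varepsilon),\varepsilon)$-design. If $i\in W$ and $i'\ne i$ does not observe $i$, it is a $(1,\varepsilon^{-2},\varepsilon)$-design. By Lemma 7, these cover the term $\log(eN)$. They also cover the term of $U$ when $m_U<C_1:=2^{244}$.

Suppose now that $m=m_U\ge C_1$, and put
$$
m'=m/C_1,\qquad k=(N/m')^{1/4}\ge2^{61},\qquad n=\lceil m'k^3\rceil,\qquad X=\omega_Um',\qquad\gamma=X/\varepsilon .
$$
Then $k/2\le N/n\le k$. We construct a design with $n$ triples in three steps.

*Narrowing the grades.* Take $(x,y)$ satisfying (3) with $r=N/m$ and $|x|\ge\omega_Um$. Let $j_0$ be a support point of least grade, and remove it from the support. This loses mass at most $\omega_U$. Split the rest into four bands of grade ratio $r^{1/4}\le k$. One band has mass at least $\omega_Um/8$. Restrict $x$ to that band and scale it down to mass $X$. Divide every $y_j$ by the least grade in the band. We now have
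$$
1\le y_i\le k\ \text{ on the band},\qquad y_{j_0}\le1,\qquad\sum_{i:\,j\to i}x_iy_i\le y_j\le1/\varepsilon\quad(j\in V).
$$

*Sampling.* Draw $n$ independent triples. Each equals $(i,j_0,\varepsilon y_i)$ with probability $x_i/(Xy_i)$, and $(j_0,j_0,0)$ with the remaining probability. Define $\rho$ and $c$ as in Definition 6. Then
$$
E\rho=\varepsilon,\qquad Ec(j)=\varepsilon\sum_{i:\,j\to i}x_iy_i\le\varepsilon y_j\le1 .
$$
In particular, $Ec(i'_b)=Ec(j_0)\le\varepsilon$. The triples other than $b$ contribute at most $\varepsilon Ey_{i_b}\le2\varepsilon$ to $Ec(i_b)$. Triple $b$ itself contributes only if $U=S$, and then at most $\gamma\varepsilon^2k/n\le\varepsilon$. Hence
$$
Y=\frac1n\sum_b\big[c(i_b)+c(i'_b)\big]\quad\text{satisfies}\quad EY\le4\varepsilon .
$$

*Removing large prices.* Each triple contributes at most $\beta=\gamma\varepsilon^2k^2/n\le1/k$ to $c(j)$. So $c(j)/\beta$ is a sum of independent variables in $[0,1]$, with mean at most $1/\beta$. Using $z\le e^{z/2}$,
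$$
E\big[c(j)\mathbf 1\{c(j)>6\}\big]\le\beta e^{-3/\beta}Ee^{c(j)/\beta}\le\beta e^{(e-4)/\beta}\le\beta e^{-k}.
$$
Set $\delta_b=0$ whenever $i_b$ is observed by an action with $c(j)>6$. All prices are then at most $6$, and $Y$ does not increase. Every positive $\delta_b$ was at least $\varepsilon$. The expected decrease in $\rho$ is therefore at most
$$
\frac{K\beta e^{-k}}{\gamma\varepsilon}=\frac{\varepsilon Kk^2e^{-k}}n\le\varepsilon k^3e^{-k}\le\frac\varepsilon2 .
$$
This is the only use of $K\le N$.

After the change, $E[\rho-Y/16]\ge\varepsilon/4$. Some realization thus has $\rho\ge\varepsilon/4$ and $Y\le16\rho$. It is an $(n,\gamma/16,\rho)$-design. Lemma 7 gives
$$
R\gtrsim\min\{T\varepsilon,\ \gamma\log k\}\gtrsim\min\Big\{T\varepsilon,\ \frac{\omega_Um_U}\varepsilon\log\frac{eN}{m_U}\Big\}.
$$
This completes the proof of (5). If $N\ge K\log^{12}(NT)$, then $m_U\le K$ shows that every design used has $N/n\ge\log^2(NT)$. The lower bound then holds for $R^{\rm obl}$.

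**Matching the bounds.** Let $\varepsilon$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $T\varepsilon^2\le H(\varepsilon)$. By (5), $R\gtrsim T\varepsilon$. If $\varepsilon=1$, then $R\asymp T$. Otherwise,
$$
2T\varepsilon+\frac{H(2\varepsilon)}{2\varepsilon}\le4T\varepsilon\lesssim R .
$$
Together with the upper bound in (5) and $R\le T$, this proves the stated formula. ∎
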